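\documentclass[12pt,oneside]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\MI}{\mathcal{I}}
\newcommand{\Id}{\mathrm{Id}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\pa}{pa}
\DeclareMathOperator{\proj}{proj}

\begin{document}
\title[How Complex Must the Algorithm Be?]{How Complex Must the Algorithm Be?\\ Chow--Liu Traders in Markets with Many Prices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Traders in a CARA-normal market with $M\ge2$ assets form beliefs from the best-fitting dependence tree of order $K$. We find the order needed for prices to converge to the pooled expectation of payoffs as supply noise vanishes. In large markets with nondegenerate signals and weakly dependent errors, $K\ge2M-1$ suffices, whatever the number of signals per trader. If $K\le2M-2$, convergence fails in almost every economy with at least $M^2$ trader types and $2M$ signals per type. If $K<M$, prices in a large market with independent normal loadings and errors, and at least $2M$ signals per type, reveal at most a share $8(K/M)\ln(2M/K)$ of the traders' information. The results address a question of Ellis, Piccione and Zhang (2026).
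\end{abstract}

\maketitle

\section{Introduction}

A trader who hands her inference to an algorithm feeds it prices along with her own data, and the two compete for the algorithm's limited capacity. The more informative prices are, the stronger their claim on that capacity. Yet they remain informative only while private data still move someone's demand. This paper asks how much capacity a market needs in order to aggregate information, and whether the answer is set by the amount of data or by the number of prices.

\citet[henceforth EPZ]{epz} made this question tractable. Their traders replace Bayes' rule with a \citet{chowliu} tree fitted to the equilibrium distribution, in the one-asset market of \citet{hellwig}. They prove that the price stays bounded away from informational efficiency as supply noise vanishes. Their trees have order one, meaning that each variable has at most one parent. They close by asking what happens when the trees have higher order and the market has many prices, as in \citet{admati}. They suggest that a more complex algorithm may still lose to a more complex market.

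We determine where the balance lies. With $M\ge2$ assets and trees of order $K$, the critical order for correct prices is
\[
K=2M-1.
\]
At or above it, in a large market with nondegenerate signals and weakly dependent errors, every equilibrium price converges to the expected payoff given all traders' signals. Below it, in almost every economy with enough types and signals, no equilibrium price does. The critical order does not involve the number $J$ of signals that a trader observes, whereas an unrestricted model of her data has order $2M+J-1$.

Section \ref{sec:trees} reviews higher order trees, and Section \ref{sec:model} places them in a multi-asset market. The equilibrium concept is that of EPZ.

Section \ref{sec:analysis} contains the results. Theorem \ref{thm:pos} is the positive one. It gives existence for small supply noise and convergence of all equilibria, with the exponent of the one-asset Bayesian benchmark. Optimal trees of higher order have no closed form and are NP-hard to find \citep{srebro}, so the proof never computes them. It uses an identity: a trader's true expected profit is proportional to the amount by which her model fits the actual data better than it fits data with unpredictable returns. Theorem \ref{thm:neg} is the converse, for $J\ge2M$ and at least $M^2$ types. At correct prices, traders' models must predict zero returns and must also leave room for private signals. We show that below the critical order an optimal tree generically cannot do both.

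Theorem \ref{thm:share} measures the information lost when $K<M$. In a large market with independent normal loadings and errors and $J\ge2M$, prices reveal at most a share $8(K/M)\ln(2M/K)$ of the available precision. In the symmetric example of EPZ the corresponding share tends to one half. Here, for any fixed order, it tends to zero as the number of assets grows. Section \ref{sec:examples} gives examples.

The results have two limits. For $M\le K\le2M-2$, we show that prices differ from the pooled expectation, but not that an outside Bayesian is unable to recover it from them. Also, below the critical order we prove existence only when the algorithm records prices with some error, which may be arbitrarily small. The negative results apply to every equilibrium, with or without a small error of this kind.

EPZ is the closest work. We take from it the model and the insight that an informative price displaces private signals from the tree, which echoes \citet{gs}. Beliefs fitted to endogenous data are studied by \citet{spiegler} and \citet{ep}. \citet{molavi} derive return predictability from a cap on the dimension of investors' time-series models. \citet{shimao} shows that better processing of public data can crowd private information out of a price. \citet{kearns} study aggregation by regression learners on a fixed network, and their orthogonality argument is the same as the one in Step 3 of the proof of Theorem \ref{thm:pos}. Links between profit and log-likelihood go back to \citet{kelly}; \citet{abernethy} develop them for exponential family markets. We use such a link to control equilibrium model selection.

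\section{Higher order Chow--Liu trees}\label{sec:trees}

A \emph{tree of order $K$} is a graph $R$ whose nodes can be ordered so that the earlier neighbors $\pa(x)$ of each node $x$ form a clique with at most $K$ members. Equivalently, $R$ is chordal and its cliques have at most $K+1$ members. These are the undirected versions of the $K$-order dependence trees of EPZ. If the nodes index a centered, nonsingular normal law $\nu$, the fitted law is $\nu_R=\prod_x\nu(x\mid\pa(x))$.

Write $h$ for entropy and $\MI$ for mutual information, and let
\[
h_R(\nu)=-\E_\nu\ln\nu_R=\sum_xh(x\mid\pa(x)),\qquad h^*(\nu)=\min_Rh_R(\nu),
\]
where the minimum is over trees of order $K$. A minimizer is a \emph{Chow--Liu tree} (CLT). Since $D_{KL}(\nu\|\nu_R)=h_R(\nu)-h(\nu)$, a CLT also minimizes divergence.

We use the following standard facts (\citealp{lauritzen}; \citealp[Chapter 12]{diestel}).

\begin{itemize}
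\item[(T1)] Any clique, listed in any order, can come first in the ordering. For any function $\psi$ on sets of nodes with $\psi(\emptyset)=0$,
\[
\sum_x\big[\psi(\pa(x)\cup\{x\})-\psi(\pa(x))\big]=\sum_{N\ne\emptyset}k_R(N)\psi(N).
\]
The integers $k_R(N)$ do not depend on the ordering. They equal one on maximal cliques, and vanish unless $N$ is an intersection of maximal cliques.
\item[(T2)] The law $\nu_R$ is normal and agrees with $\nu$ on every clique. Its precision matrix is zero at nonadjacent pairs. It minimizes divergence from $\nu$ among normal laws with those zeros.
\item[(T3)] If no edge joins the disjoint sets $N$ and $N'$, then $D_{KL}(\nu\|\nu_R)\ge\MI(N;N'\mid\text{all other nodes})$.
\item[(T4)] A graph is contained in a tree of order $K$ if and only if it has a tree decomposition with bags of at most $K+1$ nodes. Contracting an edge preserves this property.
\end{itemize}

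A tree decomposition arranges sets of nodes, called bags, in an ordinary tree. Each node and each edge must lie in some bag, and the bags containing a given node must be connected.

\section{Asset market model}\label{sec:model}

There are $M\ge2$ risky assets with payoff vector $v\sim N(0,\Sigma_v)$, and a safe asset with unit return. There are $I$ types of trader, each of unit mass. Type $i$ has CARA utility with risk tolerance $r^i>0$. She observes the price vector $p$ and $J$ signals
\[
s^i=A^iv+\epsilon^i,\qquad\epsilon^i\sim N(0,\Sigma^i),
\]
where $A^i$ is a $J\times M$ matrix of loadings. Supply is $u\sim N(0,\Sigma_u)$, and $\sigma^2=\tr\Sigma_u$. The vectors $v,u,\epsilon^1,\dots,\epsilon^I$ are independent, with positive definite covariances.

An \emph{economy} is a list $(\Sigma_v,(A^i,\Sigma^i,r^i)_{i\le I})$, and ``almost every'' refers to Lebesgue measure on these lists. Let $\vec s$ stack all signals, and define
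\[
f=\E[v\mid\vec s\,],\qquad V_*=\Var(v\mid\vec s\,).
\]
We call $f$ the \emph{pooled expectation}. For a random vector $z$, write $\|z\|^2=\E|z|^2$.

Prices belong to the space $\mathcal P$ of $\mathbb R^M$-valued linear functions of $(\vec s,u)$. A price is \emph{admissible} if the law $\nu^i$ of $(v,s^i,p)$ is nonsingular for every $i$. Type $i$ fits a tree of order $K\ge1$ to $\nu^i$. It has $n=2M+J$ nodes, and we call the $2M$ payoffs and prices its \emph{market nodes}. If $\Theta$ is the precision matrix of $\nu^i_R$, her optimal demand is
\begin{equation}\label{eq:demand}
x^i_R=r^i\,\Theta_{vv}\big(\E_R[v\mid s^i,p]-p\big)=-r^i\big(\Theta_{vs}s^i+(\Theta_{vv}+\Theta_{vp})p\big).
\end{equation}
Given a distribution $\mu^i$ over trees for each type, aggregate demand is $X=\sum_i\sum_R\mu^i(R)x^i_R$.

\begin{defn}
A \emph{CLT equilibrium} is an admissible price $p$ and distributions $\mu=(\mu^1,\dots,\mu^I)$ such that each $\mu^i$ is supported on CLTs of $\nu^i$, and $X=u$.
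\end{defn}

The model of EPZ corresponds to $M=K=1$ with unit loadings. By \eqref{eq:demand}, market clearing takes the form
\begin{equation}\label{eq:clear}
\Gamma\vec s-Dp=u.
\end{equation}
Matching coefficients on $u$ shows that $D$ is invertible. By (T2), the entry of $\Gamma$ for asset $m$ and signal $s^i_j$ is nonzero only if some CLT of type $i$ joins $v_m$ to $s^i_j$.

\section{Analysis}\label{sec:analysis}

We first relate profit to fit, and use the relation to obtain correct prices at the critical order. We then show that lower orders fail, and bound the information they let through. Proofs are in the appendix.

\subsection{Profit and fit}

Fix an admissible price and a type, and write $\nu$ for $\nu^i$. Let $w$ have the same law as the return $v-p$, but be independent of $(s^i,p)$. Let $\nu^0$ be the law of $(p+w,s^i,p)$. Under $\nu^0$, signals and prices are distributed as before, and returns are unpredictable.

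\begin{lem}\label{lem:profit}
Let $\pi_R=\E[x^i_R\cdot(v-p)]/r^i$.
\begin{itemize}
\item[(a)] For every tree, $\pi_R=\E_\nu\ln\nu_R-\E_{\nu^0}\ln\nu_R$. If $R$ is a CLT of $\nu$, then $\pi_R\ge h^*(\nu^0)-h^*(\nu)$.
\item[(b)] For every tree, $\pi_R\ge\|v-p\|^2/(2\tr\Sigma_v)-n/2$.
\end{itemize}
\end{lem}

The bound in (a) does not depend on which CLT the trader uses. To show that she profits, it is enough to exhibit one tree that fits $\nu$ better than any tree fits $\nu^0$.

\subsection{Correct prices at the critical order}

\begin{defn}
An economy is \emph{$\kappa$-regular}, for $\kappa>1$, if:
\begin{enumerate}
\item each $r^i$ and each eigenvalue of each $\Var(v,s^i)$ lies in $[1/\kappa,\kappa]$;
\item within each vector $(v,s^i)$, the partial correlation of any payoff with any other coordinate, given the remaining ones, is at least $1/\kappa$ in absolute value;
\item $I^{-1}\sum_i(A^i)'A^i\succeq\Id/\kappa$.
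\end{enumerate}
Its \emph{error dependence} is $\tau=\max_i\big[\sum_jh(\epsilon^i_j)-h(\epsilon^i)\big]$.
\end{defn}

The second condition says that every signal bears on every asset, and that no two payoffs are conditionally independent. Error dependence is zero when each $\Sigma^i$ is diagonal.

\begin{thm}\label{thm:pos}
Fix $M\ge2$, $J$ and $\kappa$. There are $I_0$ and $\tau_0>0$ such that the following holds in every $\kappa$-regular economy with $I\ge I_0$ and $\tau\le\tau_0$, for every $K\ge2M-1$.
\begin{itemize}
\item[(a)] A CLT equilibrium exists whenever $\sigma$ is small enough.
\item[(b)] There is a constant $C$, depending on the economy, such that every CLT equilibrium with $\sigma\le1$ satisfies $\|p-f\|^2\le C\sigma^{2/3}$.
\end{itemize}
\end{thm}

Since $\E[v\mid p]=\E[f\mid p]$, the same bound holds for $\|\E[v\mid p]-f\|^2$. Prices are therefore approximately informationally efficient in the sense of EPZ. The exponent $2/3$ is the one implied by the symmetric Bayesian solution in their Section 5.1.1. The constants $I_0$ and $\tau_0$ depend on $J$, but the required order does not.

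To see the logic, suppose that prices are already close to payoffs. Under $\nu^0$, a good tree must connect each signal to each asset, through either its payoff or its price. Nothing is lost by always using the price. When $K\ge2M-1$, the market nodes fit in a single clique, and such a tree has a spare edge: any one signal can also be joined to any one payoff. Under $\nu$, that edge improves the fit whenever the signal holds information missing from the price. By Lemma \ref{lem:profit}, traders then earn a profit. Their profit comes from noise traders, so it must vanish with $\sigma$, and so must the missing information.

\subsection{Incorrect prices below the critical order}

The converse needs no regularity and no restriction on error dependence.

\begin{thm}\label{thm:neg}
Let $M\ge2$, $J\ge2M$, $I\ge M^2$ and $K\le2M-2$. For almost every economy there is $\delta>0$ such that $\|p-f\|\ge\delta$ in every CLT equilibrium, for every $\Sigma_u$.
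\end{thm}

Call a set of nodes \emph{closed} if it contains $p_m$ whenever it contains $v_m$. Call a tree closed if its maximal cliques are. At $p=f$, a closed tree predicts zero returns. Generically, any other tree sees predictable returns where there are none, and the resulting demands do not cancel. Correct prices thus require every CLT to be closed. They also require some CLTs to join payoffs to signals, since otherwise information could not enter the price. But at $p=f$ those edges add nothing to the fit of a closed tree. When the market nodes do not fit in one clique, the proof moves this idle capacity to a missing edge between two payoffs, which contradicts optimality.

\begin{cor}
Let $M\ge2$, $J\ge2M$ and $I\ge\max\{I_0,M^2\}$. In almost every $\kappa$-regular economy with $\tau\le\tau_0$, there is a sequence of CLT equilibria with $\sigma\to0$ and $\|p-f\|\to0$ if and only if $K\ge2M-1$.
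\end{cor}

Section \ref{sec:examples} shows that these economies have positive measure when $\kappa$ is large.

\subsection{Information when prices outnumber parents}

An incorrect price might still be informative. Define its \emph{information share} as the precision it adds to the prior, relative to the precision added by all signals:
\[
\vartheta(p)=\frac{\tr\big(\Var(v\mid p)^{-1}-\Sigma_v^{-1}\big)}{\tr\big(V_*^{-1}-\Sigma_v^{-1}\big)}\in[0,1].
\]
The share equals one exactly when $\E[v\mid p]=f$.

\begin{thm}\label{thm:share}
Fix $\Sigma_v$, $K<M$ and $J\ge2M$. Let $\Sigma^i=\Id$, and draw the entries of $A^1,A^2,\dots$ independently from $N(0,1)$. Let $\bar\vartheta_I$ be the supremum of $\vartheta(p)$ over all risk tolerances, all $\Sigma_u$ and all CLT equilibria with the first $I$ types, or zero if there are none. Almost surely,
\[
\limsup_{I\to\infty}\bar\vartheta_I\le\frac{8K}{M}\ln\frac{2M}{K}.
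\]
If $J>2MK$, then also $\limsup_{I\to\infty}\bar\vartheta_I<1$ almost surely.
\end{thm}

Since $\tr V\ge M^2/\tr V^{-1}$ for a positive definite $M\times M$ matrix $V$, the result also bounds forecast errors. In the limit, the best forecast from prices has at least $M/(8K\ln(2M/K))$ times the mean squared error of the pooled expectation.

A single tree joins the average signal to at most $2K$ payoffs. The difficulty is that traders mix over trees, and ties between trees arise endogenously. The proof shows that, for nearly all types, the same bound holds for all tied trees taken together. The average signal then enters the demand for at most $2K$ assets, and this limits how much of it prices can convey.

\subsection{Existence below the critical order}

Demand need not extend continuously to prices that are not admissible. This obstructs the usual fixed point argument, and any recording error removes the obstruction. Suppose that a trader pays $p$, but her algorithm sees $p+\zeta\xi$, both in training and in prediction. Here $\xi$ is standard normal, is independent of everything else, and averages out across traders. Every price in $\mathcal P$ is then admissible.

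\begin{prop}\label{prop:exist}
With recording error $\zeta>0$, an equilibrium exists for every economy, every $K$ and every $\Sigma_u$. Theorem \ref{thm:neg} holds uniformly over sufficiently small $\zeta$, and Theorem \ref{thm:share} holds with the supremum also taken over $\zeta$.
\end{prop}

\section{Examples}\label{sec:examples}

\subsection{Regular economies}

Let $\Sigma_v$ and each $\Sigma^i$ be identity matrices. Let every type have the same loadings $A$, with positive entries and rank $M$. The precision matrix of $(v,s^i)$ is
\[
\begin{pmatrix}\Id+A'A&-A'\\-A&\Id\end{pmatrix},
\]
which has no zeros in its first $M$ rows. For some $\kappa$ independent of $I$, the regularity conditions hold strictly, and $\tau=0$. For large $I$, Theorem \ref{thm:pos} therefore applies on a neighborhood of this economy. With two assets and $J\ge4$ signals, order three gives correct prices in the limit throughout that neighborhood. Order two fails at almost every point of it.

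\subsection{A payoff displaces a price}

The source of mispricing can be seen without signals. Let $M=K=2$ and $p=f$, and consider only the four market nodes. The algorithm must drop one of the six edges, and it drops one with the smallest squared partial correlation. Only dropping $v_1v_2$ leaves a closed tree. With $Q=V_*^{-1}$ and $P=\Var(f)^{-1}$, the squared partial correlations of $(v_1,v_2)$ and of $(v_1,p_2)$ are
\[
\frac{Q_{12}^2}{Q_{11}Q_{22}}\qquad\text{and}\qquad\frac{Q_{12}^2}{Q_{11}(Q_{22}+P_{22})}.
\]
The second is smaller whenever $Q_{12}\ne0$, so the algorithm never drops $v_1v_2$. It would rather explain $v_1$ by the other payoff than by the other price.

\subsection{Benchmark: one asset}

In the symmetric economy of Theorem 3 of EPZ, with payoff variance $\sigma_v^2$ and error variance $\sigma_\varepsilon^2$, the correlation of price and payoff for large $I$ is $1/(1+y)$, where $y=\sigma_\varepsilon^2/(I\sigma_v^2)$. The information share is then $1/(2+y)$, which tends to one half. In the markets of Theorem \ref{thm:share}, the same algorithm attains at most $8\ln(2M)/M$.

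\section{Conclusion}

In large regular markets with weakly dependent errors, additional signals do not raise the order needed for correct prices, while each additional asset generically raises it by two. An algorithm of fixed order can therefore cope with abundant data and still be defeated by a long list of prices. Two questions remain open. One is when incorrect prices are nonetheless fully revealing for $M\le K\le2M-2$. The other is whether the rate in Theorem \ref{thm:share} is attained.

\appendix
\section{Proofs}

\subsection{Proof of Lemma \ref{lem:profit}}

By \eqref{eq:demand}, $x^i_R/r^i$ is the gradient of $\ln\nu_R$ in $v$, evaluated at $v=p$. Hence
\[
\ln\nu_R(v,s^i,p)=\ln\nu_R(p,s^i,p)+\frac{x^i_R\cdot(v-p)}{r^i}-\frac12(v-p)'\Theta_{vv}(v-p).
\]
The first and third terms on the right have the same expectation under $\nu$ and $\nu^0$. The second has expectation $\pi_R$ under $\nu$ and zero under $\nu^0$. This proves the identity. By (T2), $-\E_{\nu^0}\ln\nu_R\ge h_R(\nu^0)\ge h^*(\nu^0)$, which gives the rest of (a).

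For (b), let $Z=(v,s^i,p)$ and $z=(v-p,0,0)$. Then
\[
x^i_R\cdot(v-p)/r^i=z'\Theta z-z'\Theta Z\ge\tfrac12z'\Theta z-\tfrac12Z'\Theta Z.
\]
By (T2), the covariances of $\nu$ and $\nu_R$ agree wherever $\Theta$ is nonzero, so $\E Z'\Theta Z=n$. Also $\Theta_{vv}^{-1}\preceq\Var_R(v)$, and $\Var_R(v)$ has trace $\tr\Sigma_v$. Thus $\Theta_{vv}\succeq\Id/\tr\Sigma_v$. \qed

\subsection{Proof of Theorem \ref{thm:pos}}

For an admissible $p$ and distributions $\mu$ supported on its CLTs, let $d=\|p-f\|$ and let $\Pi=\E[X\cdot(v-p)]$ be aggregate profit. Since $v-f$ is independent of $(\vec s,u)$,
\[
\Pi=\E[X\cdot(f-p)],\qquad\|v-p\|^2=\tr V_*+d^2.
\]
In equilibrium $X=u$, so $\Pi\le\sigma d$. We will bound $\Pi$ from below at every admissible price. Existence will then follow from the next lemma, a standard argument in the style of \citet{hs}.

\begin{lem}\label{lem:ball}
Let $\mathcal B\subset\mathcal P$ be a closed ball of admissible prices centered at $f$. Suppose that $\Pi>\sigma d$ on its boundary, for all $\mu$ supported on CLTs. Then a CLT equilibrium exists.
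\end{lem}

\begin{proof}
Map $(p,\mu)$, with $p\in\mathcal B$ and $\mu$ arbitrary, to the set of pairs $(p',\mu')$ such that $p'$ is the projection of $p+X-u$ onto $\mathcal B$ and $\mu'$ is supported on the CLTs at $p$. Demands and entropies are continuous on $\mathcal B$, so Kakutani's theorem gives a fixed point. If its price is on the boundary, then $X-u=\lambda(p-f)$ with $\lambda\ge0$. This gives $\Pi\le\E[u\cdot(f-p)]\le\sigma d$, a contradiction. So the price is interior, and $X=u$.
\end{proof}

In Steps 1 and 2, $c$ and $C$ denote positive constants depending only on $(M,J,\kappa)$. Let $g=\E[v\mid p]$, $e=v-g$, $V=\Var(e)$ and $\Omega=\Var(v-p)$. Since $\Omega=V+\Var(g-p)$ and $V\preceq\kappa\,\Id$,
\begin{equation}\label{eq:Delta}
\Delta:=h(w)-h(v\mid p)=\tfrac12\ln\det(V^{-1}\Omega)\ge\tfrac12\ln\big(1+\|g-p\|^2/\kappa\big).
\end{equation}

\medskip\noindent\emph{Step 1: a bound at all admissible prices.}
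Consider the tree in which the market nodes form a clique and every signal has parents $v_1,\dots,v_M$. It has order $2M-1$, so $h^*(\nu)\le h(v,p)+h(\epsilon^i)+\tau$. Also $h^*(\nu^0)\ge h(\nu^0)=h(w)+h(p,s^i)$. By Lemma \ref{lem:profit}(a), every CLT of type $i$ satisfies
\begin{equation}\label{eq:crude}
\pi_R\ge\Delta+h(s^i\mid p)-h(\epsilon^i)-\tau.
\end{equation}

Let $\theta_i=\|\E[\epsilon^i\mid p]\|$. The eigenvalues of $\Sigma^i$ lie in $[1/\kappa,\kappa]$. The coordinates of the vectors $(\Sigma^i)^{-1/2}\epsilon^i$ are jointly orthonormal, and those of $p$ span a space of dimension $M$. Bessel's inequality therefore gives $\sum_i\theta_i^2\le\kappa M$.

We have $s^i-\E[s^i\mid p]=A^ie+\epsilon^i-\E[\epsilon^i\mid p]$ and $\Cov(e,\epsilon^i)=-\Cov(g,\E[\epsilon^i\mid p])$. Regularity bounds $A^i$, so
\begin{equation}\label{eq:condvar}
\Var(s^i\mid p)=\Sigma^i+A^iV(A^i)'+O(\theta_i).
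\end{equation}
If $\theta_i$ is below a small constant, then \eqref{eq:Delta}--\eqref{eq:condvar} give
\[
\pi_R\ge c\min\{\|g-p\|^2,1\}+c\tr\big(A^iV(A^i)'\big)-C\theta_i-\tau.
\]
For larger $\theta_i$ the same inequality holds after increasing $C$, because its first two terms are bounded and $\pi_R\ge-n/2$ by Lemma \ref{lem:profit}(b). Now multiply by $r^i\mu^i(R)$ and sum. Using the third regularity condition, $\sum_i\theta_i\le\sqrt{\kappa MI}$ and $\|v-p\|^2=\|g-p\|^2+\tr V$, we obtain
\begin{equation}\label{eq:global}
\Pi\ge I\big(c\min\{\|v-p\|^2,1\}-C\tau-CI^{-1/2}\big).
\end{equation}

\medskip\noindent\emph{Step 2: a sharper bound near $v$.}
We claim that there is $\beta\in(0,1)$, depending only on $(M,J,\kappa)$, with the following property. If $\|v-p\|^2\le\beta$ and $\tau\le\beta$, then $p$ is admissible and every CLT of every type $i$ satisfies
\begin{equation}\label{eq:local}
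\pi_R\ge\Delta+\max_{m,j}\MI(v_m;s^i_j\mid p).
\end{equation}

Let $Y=(p,s^i)$. Its covariance is within $C\sqrt\beta$ of that of $(v,s^i)$. For small $\beta$, its eigenvalues are therefore at least $1/(2\kappa)$. Within $Y$, the partial correlation of any price with any other coordinate is then at least $1/(2\kappa)$ in absolute value. Since $\Var(v\mid Y)\succeq V_*$, the price is admissible.

Let $R^0$ be a CLT of $\nu^0$. Compare it with the tree in which the market nodes form a clique and every signal has parents $p_1,\dots,p_M$. For small $\beta$,
\begin{equation}\label{eq:smallKL}
D_{KL}(\nu^0\|\nu^0_{R^0})\le\sum_jh(s^i_j\mid p)-h(s^i\mid p)\le\tau+C\sqrt\beta<\frac1{8\kappa^2}.
\end{equation}
A partial correlation $\rho$ corresponds to conditional mutual information of at least $\rho^2/2$. So (T3) and \eqref{eq:smallKL} force two kinds of edges into $R^0$.

First, $v_m$ is adjacent to $p_m$. Under $\nu^0$ their squared partial correlation is $\omega/(\omega+\omega')$, where $\omega=(\Omega^{-1})_{mm}\ge1/\beta$ and $\omega'=(\Var(Y)^{-1})_{p_mp_m}\le2\kappa$. This exceeds $1/2$ for small $\beta$.

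Second, partition the nodes into blocks: the $M$ pairs $\{v_m,p_m\}$ and the $J$ single signals. Then each pair is joined by an edge to every other block. To see this, replace $v_m$ by $w_m=v_m-p_m$ within every pair. Under $\nu^0$, $w$ is independent of $Y$. The mutual information of two blocks given the others is thus the sum of a nonnegative term from $w$ and a term from $Y$. When one block is a pair, the term from $Y$ is at least $1/(8\kappa^2)$.

Let $F$ be the chordal graph that $R^0$ induces on the signals. After we contract the edges $v_mp_m$, any clique of $F$ together with the $M$ pairs is a clique. By (T4), the cliques of $F$ have at most $K+1-M$ members. Put
\[
h_F=\sum_jh\big(s^i_j\mid p,\pa_F(s^i_j)\big).
\]
This does not depend on the ordering, by (T1), and it is the same under $\nu$ and $\nu^0$. Joining every market node to every other node enlarges $R^0$ to another chordal graph, and by (T2) cannot worsen the fit. Under $\nu^0$, the signals are independent of $v$ given $p$. Hence
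\[
h^*(\nu^0)\ge h(w)+h(p)+h_F.
\]

Now fix $m$ and $j$, and build a tree for $\nu$. List the market nodes first, as a clique. Then list the signals in an ordering of $F$ that starts with $s^i_j$. Give each signal the prices and its $F$-parents as parents, at most $K$ in total. Give $s^i_j$, which has no $F$-parents, the additional parent $v_m$. This is allowed because $M+1\le2M-1\le K$. All parent sets are cliques, so
\[
h^*(\nu)\le h(v,p)+h_F-\MI(v_m;s^i_j\mid p).
\]
Lemma \ref{lem:profit}(a) now gives \eqref{eq:local}.

\medskip\noindent\emph{Step 3: conclusion.}
Regularity gives $V_*\preceq(\kappa^2/I)\Id$. Choose $\tau_0\le\beta$ and $I_0$ so that $\tr V_*\le\beta/2$, and so that the right side of \eqref{eq:global} is at least one whenever $\|v-p\|^2>\beta$. From here on, constants may depend on the economy, but not on $p$ or $\Sigma_u$.

If $\|v-p\|^2>\beta$, then $\Pi\ge1$. Also $\Pi\ge cd^2-C$, by Lemma \ref{lem:profit}(b). Together these give $\Pi\ge cd^2$ with a smaller $c$.

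If $\|v-p\|^2\le\beta$, we use \eqref{eq:local}. All profits are nonnegative, and $\MI(v_m;s^i_j\mid p)\ge c\Cov(e_m,s^i_j)^2$. So
\[
\Pi\ge c\|g-p\|^2+c\max_{i,j,m}\Cov(e_m,s^i_j)^2.
\]
The vector $v-f$ is orthogonal to $f-g$, the vector $e$ is orthogonal to $g$, and $f$ is a fixed linear function of $\vec s$. Therefore
\[
\|f-g\|^2=\E[(f-g)\cdot e]=\E[f\cdot e]\le C\max_{i,j,m}|\Cov(e_m,s^i_j)|.
\]
Since $d\le\|f-g\|+\|g-p\|$ and $\|g-p\|\le1$, it follows that $\Pi\ge cd^4$.

Thus $\Pi\ge c\min\{d^2,d^4\}$ at every admissible price. In equilibrium $\Pi\le\sigma d$, so $\min\{d,d^3\}\le C\sigma$. This proves (b). For (a), the ball $\{d^2\le\beta/2\}$ consists of admissible prices by Step 2. On its boundary, $\Pi>\sigma d$ once $\sigma$ is small, so Lemma \ref{lem:ball} applies. \qed

\subsection{Proof of Theorem \ref{thm:neg}}

Steps 1--3 describe the CLTs at the price $p=f$. Steps 4 and 5 show that equilibria cannot approach this price.

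\medskip\noindent\emph{Step 1: generic parameters.}
At $p=f$ we have $v=p+\eta$, where $\eta$ is independent of $Y=(p,s^i)$. So $\nu^i$ is determined by $V=V_*=\Var(\eta)$ and $S=\Var(Y)$. In almost every economy, the matrix
\[
\Lambda=\sum_{l\ne i}(A^l)'(\Sigma^l)^{-1}A^l
\]
is positive definite. Then $\Var(f\mid s^i)=\Var(v\mid s^i)-V$ is positive definite, so $\nu^i$ is nonsingular.

The map from economies to $(S,V)$ is rational, and its image has an interior point. Indeed, $(S,V)$ determines
\begin{gather*}
\Sigma_v=S_{pp}+V,\qquad A^i=S_{sp}\Sigma_v^{-1},\qquad\Sigma^i=S_{ss}-A^i\Sigma_v(A^i)',\\
\Lambda=V^{-1}-\Sigma_v^{-1}-(A^i)'(\Sigma^i)^{-1}A^i.
\end{gather*}
A small change in $(S,V)$ keeps $\Sigma_v$, $\Sigma^i$ and $\Lambda$ positive definite. The other types can produce any positive definite $\Lambda$, because $J\ge M$.

It follows that a nonzero rational function of $(S,V)$ is nonzero in almost every economy. We apply this to finitely many functions for each type.

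\medskip\noindent\emph{Step 2: tied trees have the same demand.}
For a nonempty set $N$ of nodes, let
\[
U=\{m:v_m\in N,\ p_m\in N\},\qquad W=\{m:v_m\in N,\ p_m\notin N\}.
\]
So $N$ is closed exactly when $W=\emptyset$. Let $\bar N$ consist of the prices and signals in $N$, together with $p_m$ for $m\in W$. Let $T_N$ be the matrix indexed by $\bar N$ that equals $V_{WW}-V_{WU}V_{UU}^{-1}V_{UW}$ on the prices indexed by $W$, and zero elsewhere.

Let $z$ be the vector $Y_{\bar N}$ with $p_m$ replaced by $v_m-\E[\eta_m\mid\eta_U]$ for $m\in W$. The change of variables from the coordinates in $N$ to $(\eta_U,z)$ has unit Jacobian. The vectors $\eta_U$ and $z$ are independent, with covariances $V_{UU}$ and $S_{\bar N\bar N}+T_N$. Thus the covariance matrix of $N$ has determinant
\[
\det(V_{UU})\,q_N,\qquad\text{where }q_N=\det(S_{\bar N\bar N}+T_N).
\]
At $v=p$ we have $\eta_U=0$ and $z=Y_{\bar N}$. So the gradient in $v$ of the log density of $N$, at $v=p$, is
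\begin{equation}\label{eq:grad}
L_N(S_{\bar N\bar N}+T_N)^{-1}Y_{\bar N}.
\end{equation}
Here $L_N$ is a matrix of rational functions of $V$ alone, and it is zero if $N$ is closed. For $m\in W$, row $m$ of $L_N$ is minus the coordinate vector of $p_m$.

Regard $q_N$ as a polynomial in the entries of $S$, over the field of rational functions of $V$. The determinant of a general symmetric matrix is irreducible in characteristic zero \citep{bocher}. Hence so is its translate $q_N$.

If $N$ is not closed, then $q_N$ is proportional to no other $q_{N'}$. To see this, note that the variables in $q_N$ identify $\bar N$, and its leading form fixes the scale. Its next homogeneous part is $\tr(\operatorname{adj}(S_{\bar N\bar N})T_N)$, which identifies $T_N$. The nonzero diagonal entries of $T_N$ identify $W$. The remaining variables $V_{mm}$ on which $T_N$ depends identify $U$. These data determine $N$.

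By (T1), $\exp(2h_R)$ equals $\prod_Nq_N^{k_R(N)}$ times a rational function of $V$. By Step 1, in almost every economy two trees tie only if these functions of $(S,V)$ are identical. By unique factorization, tied trees then have the same $k_R(N)$ for every $N$ that is not closed. By (T1) again, $x^i_R/r^i$ is the sum of the terms \eqref{eq:grad} with weights $k_R(N)$. So all CLTs of type $i$ have the same normalized demand $y^i=x^i_R/r^i$.

Suppose that a CLT has a maximal clique $N$ that is not closed, and take $m\in W$. Then $k_R(N)=1$. In the coefficient of $p_m$ in $y^i_m$, the set $N$ contributes minus a principal cofactor divided by $q_N$. The cofactor is nonzero and has lower degree than $q_N$. No other term has $q_N$ in its denominator. The coefficient is therefore a nonzero rational function. Hence, in almost every economy, $y^i=0$ implies that every CLT of type $i$ is closed.

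Finally, the random vectors $y^i$ do not depend on risk tolerances. Unless they all vanish, the equation $\sum_ir^iy^i=0$ confines $(r^1,\dots,r^I)$ to a proper subspace. By Fubini's theorem, in almost every economy,
\begin{equation}\label{eq:closed}
\sum_ir^iy^i=0\quad\Longrightarrow\quad\text{every CLT of every type is closed.}
\end{equation}

\medskip\noindent\emph{Step 3: closed trees.}
Let $R$ be closed. Let $G$ be the graph it induces on prices and signals, and $H$ the graph it induces on payoffs. Every $N$ with $k_R(N)\ne0$ is closed, so its density is that of $\eta_U$ times that of $Y_{\bar N}$. Applying (T1) to each factor gives
\[
\nu_R(v,Y)=\nu_H(v-p)\,\nu_G(Y),
\]
where $\nu_H$ is fitted to the law of $\eta$ and $\nu_G$ to the law of $Y$. Accordingly, $h_R=h_H(V)+h_G(S)$.

Distinct pairs $(G,H)$ give distinct functions of $(S,V)$. Indeed, start from identity matrices and set one off-diagonal pair of entries to $t$. The sum changes by $\frac12\ln(1-t^2)$ if the corresponding edge is present, and by zero otherwise. So in almost every economy, all closed CLTs of a type share one pair $(G,H)$.

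Let $R^-$ be the graph with the following edges: those of $G$; the edges $v_ap_a$; and all edges between $\{v_a,p_a\}$ and $\{v_b,p_b\}$ whenever $v_av_b\in H$. Since $R$ is closed, it contains $R^-$. The precision matrix of $\nu_R$ is zero at pairs that are nonadjacent in $R^-$. By (T2), if $R$ is a CLT, then so is every tree of order $K$ that contains $R^-$.

\medskip\noindent\emph{Step 4: what convergence would require.}
Write $f=\alpha^*\vec s$. The block of $\alpha^*$ for type $i$ is $V_*(A^i)'(\Sigma^i)^{-1}$. In almost every economy, any $M$ columns of $\alpha^*$ are linearly independent. Fix an economy with this property and those of Steps 1--3.

Suppose that the theorem fails. Then there are equilibria $(p_t,\mu_t)$, possibly with different supply covariances, such that $\|p_t-f\|\to0$. The coefficient $\alpha_t$ of $p_t$ on $\vec s$ tends to $\alpha^*$. By continuity, for large $t$ every CLT at $p_t$ is a CLT at $f$. Matching coefficients on $\vec s$ in \eqref{eq:clear} gives $\Gamma_t=D_t\alpha_t$.

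Pass to a subsequence along which $\mu_t$ converges. In the limit $\Gamma\vec s-Df=0$, that is, $\sum_ir^iy^i=0$. By \eqref{eq:closed}, every CLT at $f$ is closed.

For large $t$, any $M$ columns of $\alpha_t$ are independent. Since $D_t$ is invertible, each row of $\Gamma_t$ has at most $M-1$ zeros. As $I>M(M-1)$, some type has no zeros in its block of $\Gamma_t$. Fix that type, with its graphs $G$, $H$ and $R^-$. We have shown:
\begin{itemize}
\item[(P1)] for every $m$ and $j$, some CLT at $f$ joins $v_m$ to $s_j$;
\item[(P2)] every tree of order $K$ containing $R^-$ is a closed CLT and induces $H$ on the payoffs.
\end{itemize}

By (P1) and closedness, every signal is adjacent in $G$ to every price. Since $J\ge2M\ge K+2$, some two signals are nonadjacent. Together with any two prices they form a four-cycle, which must have a chord. Hence the prices form a clique in $G$.

Also, $H$ is not complete. If it were, the market nodes would form a clique of size $2M>K+1$ in $R^-$.

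\medskip\noindent\emph{Step 5: the exchange argument.}
Let $R^-_0$ be the restriction of $R^-$ to the market nodes. We first observe:
\begin{itemize}
\item[(P3)] no tree decomposition of $R^-_0$ with bags of size at most $K+1$ has a bag containing two payoffs that are nonadjacent in $H$.
\end{itemize}
Otherwise, make each bag a clique and glue the resulting graph to $G$ along the clique of prices. This gives a tree of order $K$ that contains $R^-$ and an extra edge between payoffs, contrary to (P2).

Choose a payoff $v_m$ that has a nonneighbor in $H$. By (P1), choose a CLT that joins $v_m$ to a signal $s$, and delete all other signals from it. By (T1), order what remains so that the clique $B_0=\{p_1,\dots,p_M,s\}$ comes first.

For each payoff let $B_a=\{v_a\}\cup\pa(v_a)$. Make $B_a$ a child of the bag of the last payoff in $\pa(v_a)$, or of $B_0$ if there is none. Since $\pa(v_a)$ is a clique, it is contained in that parent bag. This is a tree decomposition rooted at $B_0$. Its bags are closed and have at most $K+1$ members. Deleting $s$ from the bags gives a decomposition of $R^-_0$.

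\emph{Every bag contains all the payoffs in its parent bag.} Suppose instead that $v_b$ lies in the parent $B$ of $B_a$, but not in $B_a$. Then $v_av_b\notin H$, and no bag in the subtree rooted at $B_a$ contains $v_b$. Since $B$ is closed, $p_b\in B$. There are two cases.
\begin{itemize}
\item If $p_b\notin B_a$, then $|B_a|\le|B|-1\le K$. Add $v_b$ to $B_a$.
\item If $p_b\in B_a$, replace $p_b$ by $v_b$ throughout the subtree. The bags containing $p_b$ remain connected, as do those containing $v_b$. No edge of $R^-_0$ is lost. The edges from $p_b$ to other prices lie in $B_0$. Any other edge at $p_b$ goes to $v_b$ or to an $H$-neighbor of $v_b$. By closedness it lies in a bag containing $v_b$, and that bag is outside the subtree.
\end{itemize}
In both cases $v_a$ and $v_b$ end up in one bag, contrary to (P3). This proves the italicized claim.

Consequently, two payoffs are adjacent in $H$ exactly when the bag of one is an ancestor of the bag of the other. Let $v_{m'}$ be a nonneighbor of $v_m$. Let $B$ be the last common ancestor of $B_m$ and $B_{m'}$. Let $B_a$ and $B_b$ be its children on the paths to $B_m$ and $B_{m'}$, respectively. These children are distinct, so $v_av_b\notin H$.

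The signal $s$ lies in $B_0$ and in $B_m$, and therefore in $B$ and $B_a$. Replace $s$ by $v_b$ in these two bags, and delete $s$ from all others. No bag grows. The bags containing $v_b$ remain connected, because $B$ is adjacent to both $B_a$ and $B_b$. Now $B_a$ contains both $v_a$ and $v_b$, contrary to (P3). So the sequence in Step 4 cannot exist. \qed

\subsection{Proof of Theorem \ref{thm:share}}

For matrices, $|\cdot|$ denotes the Frobenius norm. Almost surely, the empirical distribution of $A^1,\dots,A^I$ converges weakly to the standard normal law, and its second moment converges too. Fix such a realization. Then the averages of every continuous function of at most quadratic growth converge to its expectation. Moreover, any $o(I)$ types contribute $o(I)$ to $\sum_i|A^i|^2$.

We may assume that the upper limit is positive. Take equilibria, along a sequence $I\to\infty$, whose shares converge to it. We pass to subsequences freely. Let $U_{ij}\subset\{1,\dots,M\}$ be the support of the column of $\Gamma$ for the signal $s^i_j$.

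\medskip\noindent\emph{Step 1: all but $o(I)$ types satisfy}
\begin{equation}\label{eq:sparse}
\sum_j|U_{ij}|\le K(J+2M).
\end{equation}

For each set $P$ of market nodes, $\Var(v\mid P)$ is bounded, so we may assume that it converges to a matrix $V_P$. Conditioning on one more scalar lowers a covariance by a positive semidefinite matrix of rank at most one. The limits inherit this property.

Let $\theta_i=\|\E[\epsilon^i\mid v,p]\|$. Bessel's inequality gives $\sum_i\theta_i^2\le2M$, so all but $o(I)$ types have $\theta_i\le I^{-1/4}$. For a set $Q$ of signals, let $A^i_Q$ be the corresponding rows of $A^i$. The calculation leading to \eqref{eq:condvar} gives
\[
\Var(s^i_Q\mid P)=\Id+A^i_Q\Var(v\mid P)(A^i_Q)'+O\big((1+|A^i|)\theta_i\big).
\]
Using (T1) and $h(P\cup Q)=h(P)+h(Q\mid P)$, we obtain
\[
h_R(\nu^i)=b_R+\phi_R(A^i)+o(1),
\]
where
\[
\phi_R(A)=\frac12\sum_{P,Q}k_R(P\cup Q)\ln\det(\Id+A_QV_PA_Q').
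\]
The number $b_R$ depends on the equilibrium but not on the type. The error is uniform over types with $\theta_i\le I^{-1/4}$ and $A^i$ in a given bounded set.

We may assume that $b_R-\min_{R'}b_{R'}$ converges to some $\bar b_R\in[0,\infty]$. When $\bar b_R$ is finite, the function $\bar b_R+\phi_R$ is real analytic. Let $O$ be the set of $A$ at which no two distinct functions of this kind take the same value. It is open and has full measure.

Take a compact subset of $O$. For large $I$, if $A^i$ lies in it and $\theta_i\le I^{-1/4}$, then all CLTs of type $i$ have the same finite function $\bar b_R+\phi_R$. Since $\phi_R(0)=0$, they have the same $\phi_R$. By weak convergence, compact subsets of $O$ capture a fraction of types arbitrarily close to one. So it suffices to prove \eqref{eq:sparse} for a type whose CLTs share a single function $\phi$.

Fix such a type, a signal $s_j$ and a CLT $R$. Evaluate $\phi_R$ at the matrix whose row $j$ is $a'$ and whose other rows are zero. Apply (T1) with an ordering that starts at $s_j$. The result is
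\[
\frac12\ln(1+a'\Sigma_va)+\frac12\sum_x\ln\frac{1+a'V_{P_x\cup\{x\}}a}{1+a'V_{P_x}a},
\]
where $x$ ranges over the market neighbors of $s_j$, and $P_x$ is the set of market parents of $x$. The quadratic term at $a=0$ is $\frac12a'(\Sigma_v-\Psi_j)a$, where
\[
\Psi_j=\sum_x\big(V_{P_x}-V_{P_x\cup\{x\}}\big).
\]
Thus $\Psi_j$ is determined by $\phi$. It is the same for all CLTs of the type and all such orderings. Its summands are positive semidefinite with rank at most one. So in any one CLT, the degree of $s_j$ is at least the rank of $\Psi_j$.

If $m\in U_{ij}$, some CLT joins $s_j$ to $v_m$. In that tree, take an ordering in which $v_m$ comes second. The summand for $v_m$ is then $\Sigma_v-\Var(v\mid v_m)$, whose range is spanned by column $m$ of $\Sigma_v$. That column therefore lies in the range of $\Psi_j$. The columns of $\Sigma_v$ are independent, so $|U_{ij}|\le\operatorname{rank}\Psi_j$.

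Hence $\sum_j|U_{ij}|$ is at most the number of edges between signals and market nodes in any one CLT. That number is at most $Kn$, which proves \eqref{eq:sparse}.

\medskip\noindent\emph{Step 2: the information carried by sparse columns.}
Let $\mathbf A$ stack the loadings, with rows $a_{ij}$. Let $\hat{\mathbf A}$ be obtained by projecting each column of $\mathbf A$ onto the row space of $\Gamma$. By \eqref{eq:clear}, $p$ is a function of $\Gamma\vec s$ and independent noise. Hence
\[
\Var(v\mid p)^{-1}\preceq\Var(v\mid\Gamma\vec s\,)^{-1}=\Sigma_v^{-1}+\hat{\mathbf A}'\hat{\mathbf A},
\]
and so $\vartheta(p)\le|\hat{\mathbf A}|^2/|\mathbf A|^2$.

Write $\hat{\mathbf A}=\Gamma'B$ for an $M\times M$ matrix $B$. For each $U\subset\{1,\dots,M\}$, choose a subspace $L_U\subset\mathbb R^M$ of dimension $|U|$ that contains the rows of $B$ indexed by $U$. Row $(i,j)$ of $\hat{\mathbf A}$ lies in $L_{U_{ij}}$. The identity $|\hat{\mathbf A}|^2=\tr(\hat{\mathbf A}'\mathbf A)$ and the Cauchy--Schwarz inequality give
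\begin{equation}\label{eq:proj}
\vartheta(p)\le\frac{\sum_{i,j}|\proj_{L_{U_{ij}}}a_{ij}|^2}{\sum_{i,j}|a_{ij}|^2}.
\end{equation}
We may assume that each $L_U$ converges. Replacing these subspaces by their limits changes the numerator by $o(I)$. So does dropping the types that violate \eqref{eq:sparse}. The denominator is $(1+o(1))IJM$.

\medskip\noindent\emph{Step 3: the two bounds.}
If $K>M/2$, the first bound exceeds one, so assume $K\le M/2$. Put $\lambda=4\ln(M/(\sqrt2K))>0$, and for $a\in\mathbb R^M$ let
\[
\chi(a)=\max_U\big(|\proj_{L_U}a|^2-\lambda|U|\big).
\]
For standard normal $a$, we have $\E\exp(|\proj_{L_U}a|^2/4)=2^{|U|/2}$. By Jensen's inequality,
\[
\E\chi\le4\ln\sum_U\big(\sqrt2e^{-\lambda/4}\big)^{|U|}=4M\ln(1+2K/M)\le8K.
\]
Each term in the numerator of \eqref{eq:proj} is at most $\lambda|U_{ij}|+\chi(a_{ij})$. By \eqref{eq:sparse} and $J\ge2M$, the average of $|U_{ij}|$ over the remaining types is at most $2K$. The limiting share is therefore at most
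\[
\frac{2K\lambda+8K}{M}=\frac{8K}{M}\ln\frac{eM}{\sqrt2K}\le\frac{8K}{M}\ln\frac{2M}{K}.
\]

Now let $K<M$ be arbitrary and $J>2MK$. Then \eqref{eq:sparse} gives $\sum_j|U_{ij}|<(K+1)J\le MJ$. So each remaining type has a signal with $|U_{ij}|<M$. By \eqref{eq:proj}, the limiting share is at most
\[
1-\frac1{JM}\,\E\Big[\min_{j\le J}\ \min_{|U|<M}\operatorname{dist}(a_j,L_U)^2\Big],
\]
where $a_1,\dots,a_J$ are independent and standard normal. The expectation is positive, because a finite union of proper subspaces has measure zero. \qed

\subsection{Proof of Proposition \ref{prop:exist}}

The tree is now fitted to $Z=(v,s^i,p+\zeta\xi)$. Individual demand is $r^i\big(\Theta_{vv}(v-p)-(\Theta Z)_v\big)$. Averaging out $\xi$ gives the last expression in \eqref{eq:demand}. It leaves expected profit unchanged, because $\xi$ is independent of $v-p$. The proof of Lemma \ref{lem:profit}(b) applies with this $Z$, so $\Pi\ge cd^2-C$ on all of $\mathcal P$. The argument of Lemma \ref{lem:ball}, applied to a large ball, gives an equilibrium.

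Equation \eqref{eq:clear} and the restriction on the entries of $\Gamma$ still hold. In Step 4 of the proof of Theorem \ref{thm:neg}, take a sequence with $p_t\to f$ and $\zeta_t\to0$. The laws being fitted have the same limit as before, so the same contradiction follows. In the proof of Theorem \ref{thm:share}, replace $p$ by $p+\zeta\xi$ in Step 1, which uses only joint normality of the market nodes and the errors. Steps 2 and 3 use only \eqref{eq:clear} and \eqref{eq:sparse}, and are unchanged. \qed

\begin{thebibliography}{99}

\bibitem[Abernethy et al.(2014)]{abernethy}
Abernethy, J., S. Kutty, S. Lahaie and R. Sami (2014). Information aggregation in exponential family markets. arXiv:1402.5458.

\bibitem[Admati(1985)]{admati}
Admati, A. R. (1985). A noisy rational expectations equilibrium for multi-asset securities markets. \emph{Econometrica} 53, 629--657.

\bibitem[B\^ocher(1907)]{bocher}
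B\^ocher, M. (1907). \emph{Introduction to Higher Algebra}. Macmillan.

\bibitem[Chow and Liu(1968)]{chowliu}
Chow, C. K. and C. N. Liu (1968). Approximating discrete probability distributions with dependence trees. \emph{IEEE Transactions on Information Theory} 14, 462--467.

\bibitem[Diestel(2017)]{diestel}
Diestel, R. (2017). \emph{Graph Theory}, 5th ed. Springer.

\bibitem[Ellis, Piccione and Zhang(2026)]{epz}
Ellis, A., M. Piccione and S. Zhang (2026). Equilibrium information aggregation under machine learning. arXiv:2607.13670.

\bibitem[Esponda and Pouzo(2016)]{ep}
Esponda, I. and D. Pouzo (2016). Berk--Nash equilibrium: A framework for modeling agents with misspecified models. \emph{Econometrica} 84, 1093--1130.

\bibitem[Grossman and Stiglitz(1980)]{gs}
Grossman, S. J. and J. E. Stiglitz (1980). On the impossibility of informationally efficient markets. \emph{American Economic Review} 70, 393--408.

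\bibitem[Hartman and Stampacchia(1966)]{hs}
Hartman, P. and G. Stampacchia (1966). On some non-linear elliptic differential-functional equations. \emph{Acta Mathematica} 115, 271--310.

\bibitem[Hellwig(1980)]{hellwig}
Hellwig, M. F. (1980). On the aggregation of information in competitive markets. \emph{Journal of Economic Theory} 22, 477--498.

\bibitem[Kearns, Roth and Ryu(2025)]{kearns}
Kearns, M., A. Roth and E. Ryu (2025). Networked information aggregation via machine learning. arXiv:2507.09683.

\bibitem[Kelly(1956)]{kelly}
Kelly, J. L. (1956). A new interpretation of information rate. \emph{Bell System Technical Journal} 35, 917--926.

\bibitem[Lauritzen(1996)]{lauritzen}
Lauritzen, S. L. (1996). \emph{Graphical Models}. Oxford University Press.

\bibitem[Molavi, Tahbaz-Salehi and Vedolin(2024)]{molavi}
Molavi, P., A. Tahbaz-Salehi and A. Vedolin (2024). Model complexity, expectations, and asset prices. \emph{Review of Economic Studies} 91, 2462--2507.

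\bibitem[Shimao(2026)]{shimao}
Shimao, H. (2026). The opposing informational effects of AI trading. arXiv:2611.18872.

\bibitem[Spiegler(2016)]{spiegler}
Spiegler, R. (2016). Bayesian networks and boundedly rational expectations. \emph{Quarterly Journal of Economics} 131, 1243--1290.

\bibitem[Srebro(2003)]{srebro}
Srebro, N. (2003). Maximum likelihood bounded tree-width Markov networks. \emph{Artificial Intelligence} 143, 123--138.

\end{thebibliography}

\end{document}
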